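\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{rem}[lemma]{\normalfont\scshape Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks[4]

\begin{document}

\title[Chi-Square Representations of Order Statistics]{Chi-Square Representations of Multivariate Order Statistics: The Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 62G30, secondary 60G70, 62H20, 15B48}
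\keywords{Intermediate order statistics, copula, tail dependence matrix, multivariate chi-square distribution, invariance principle, approximate group representation}

\begin{abstract}
Falk and Wisheckel approximate the componentwise intermediate order statistics of a $d$-variate copula in a max-domain of attraction by ratios of sums of squared normal variables. They assume that the entrywise square root of the tail dependence matrix is positive semidefinite. We determine what can be achieved without this assumption, allowing the normal vectors to be dependent within iid Gaussian blocks of length $m$. The sample size tends to infinity first. The worst-case entrywise error in the limiting correlation matrix is at most $3/2-\sqrt2$, and it tends to this constant if $m/\log d\to0$. For $d\ge4$ and $m\le d^\alpha$, with $\alpha<1$ fixed, its exact order is $\min(1,\sqrt{\log d/m})$. For fixed $m$, the worst-case limiting Kolmogorov distance tends to one as $d\to\infty$.
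\end{abstract}

\maketitle

\section{Introduction}

Consider a sample of $n$ independent random vectors (rv) from a copula $C$ on $\R^d$, $d\ge2$, and write $X_{j:n,i}$ for the $j$-th smallest order statistic (os) in component $i$. We suppose that $C$ belongs to a max-domain of attraction, so that
\begin{equation}\label{eq:doa}
C(\bm u)=1-\norm{\bm 1-\bm u}_D+o(\norm{\bm 1-\bm u}),\qquad \bm u\to\bm 1,
\end{equation}
for a $D$-norm $\norm{\bm x}_D=E\max_i\abs{x_i}Z_i$, where $Z_i\ge0$ and $EZ_i=1$. Throughout, $k=k(n)\to\infty$ and $k/n\to0$. By \citet[Corollary 2.3]{FW},
\begin{equation}\label{eq:FW}
\frac n{\sqrt k}\left(X_{n-k:n,i}-\frac{n-k}n\right)_{i=1}^d\to_D N(\bm 0,\Sigma),\qquad \sigma_{ij}=E\min(Z_i,Z_j).
\end{equation}
The matrix $\Sigma$ is the \emph{tail dependence matrix} of $C$. General limit laws of multivariate intermediate os go back to \citet{CHY}. The set $\cT_d$ of all $d\times d$ tail dependence matrices was studied by \citet{EHW} and \citet{FSS}.

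A single uniform os is distributed exactly as a ratio of chi-square variables; see \citet[Problem 1.17]{Reiss}. \citet[Corollary 2.4]{FW} carry this over to $d$ dimensions, asymptotically. They show that the Kolmogorov distance between $(X_{n-k:n,i})_{i=1}^d$ and
\begin{equation}\label{eq:ratio}
\bm R_n=(R_{n,i})_{i=1}^d:=\left(\frac{\sum_{j=1}^{2(n-k)}\big(\xi_i^{(j)}\big)^2}{\sum_{j=1}^{2(n+1)}\big(\xi_i^{(j)}\big)^2}\right)_{i=1}^d
\end{equation}
tends to zero if the rv $\bm\xi^{(j)}$ are iid centered normal with covariance matrix $(\sigma_{ij}^{1/2})$. For this they have to assume that $(\sigma_{ij}^{1/2})$ is positive semidefinite.

We ask how much of this result survives without the assumption. Any other covariance matrix may be used, and successive normal rv may even be dependent. A centered Gaussian family $(\xi_i^{(j)})_{1\le i\le d,\,j\ge1}$ is called an \emph{$m$-block scheme} if
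\begin{enumerate}
\item[(a)] for each $i$, the variables $\xi_i^{(1)},\xi_i^{(2)},\dots$ are iid standard normal;
\item[(b)] the blocks $(\bm\xi^{(lm+1)},\dots,\bm\xi^{(lm+m)})$, $l=0,1,\dots$, are iid.
\end{enumerate}
Condition (a) keeps the univariate margins of $\bm R_n$ exact. Falk and Wisheckel use $m=1$, and $m=2$ covers squared moduli of circular complex normal variables. Denote by $\cG_{d,m}$ the set of limiting correlation matrices $\Gamma=(\gamma_{ij})$ of $\bm R_n$ under $m$-block schemes (Lemma~\ref{lem:limit}), and put
\[
\eps(d,m):=\sup_{\Sigma\in\cT_d}\ \min_{\Gamma\in\cG_{d,m}}\ \max_{i,j}\abs{\sigma_{ij}-\gamma_{ij}}.
\]

The members of $\cG_{d,m}$ turn out to be the normalized Gram matrices of orthogonal projections of rank $m$. Approximate Gram representations by positive semidefinite matrices were investigated by \citet{SH} and \citet{AKN}, with the aim of making the matrices small. For inner products of vectors, the optimal dimension was found by \citet{LN} through a counting argument. In our problem the dimension of the underlying space is free. Nor does counting apply directly, because $\cG_{d,1}$ contains the matrix $(\sigma_{ij}^2)$, which determines $\Sigma$. The lower bound of \citet{BGHKRS} for correlated sampling is related, but it corresponds to commuting projections of rank one. We know of no earlier quantitative lower bound for $\eps(d,m)$.

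We prove in Section~\ref{sec:short} that $\eps(d,m)\le3/2-\sqrt2=0.0857\ldots$ for all $d$ and $m$, and that
\[
\eps(d,m)\to\tfrac32-\sqrt2\qquad\text{if }m/\log d\to0.
\]
In the worst case, therefore, blocks of length $o(\log d)$ gain nothing over independence. For fixed $m$ we also give a two-factor model for which the best limiting Kolmogorov distance tends to one as $d\to\infty$. In Section~\ref{sec:long} we prove that
\[
\eps(d,m)\asymp\min\left(1,\sqrt{\frac{\log d}m}\right),\qquad d\ge4,\quad m\le d^\alpha,
\]
with constants that depend only on $\alpha<1$, and that the same order holds for the Kolmogorov distance of bivariate margins. Section~\ref{sec:general} transfers the results to continuous marginal distribution functions (df). We do not determine the order of $\eps(d,m)$ for $m\ge d^{1-o(1)}$, nor that of the $d$-variate Kolmogorov distance when both $d$ and $m$ grow.

\section{Main Results: Short Blocks}\label{sec:short}

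We begin with a description of the two classes of matrices. A matrix $\Sigma$ belongs to $\cT_d$ if and only if
\begin{equation}\label{eq:sets}
\sigma_{ij}=\mu(A_i\cap A_j)
\end{equation}
for sets $A_1,\dots,A_d$ of measure one in some finite measure space. Indeed, given $\bm Z$, take $A_i=\set{(\omega,z):0<z\le Z_i(\omega)}$ with the product of the underlying probability and Lebesgue measure. Given the sets, $\norm{\bm x}_D=\int\max_i\abs{x_i}1_{A_i}\,d\mu$ is a $D$-norm, and the copula $\exp(-\norm{\log\bm u}_D)$ satisfies \eqref{eq:doa} and has tail dependence matrix \eqref{eq:sets}. Repeating a set shows that $\eps(d,m)$ is nondecreasing in $d$.

The first block of an $m$-block scheme can be written, in distribution, as $(\xi_i^{(1)},\dots,\xi_i^{(m)})^\top=V_i^\top\bm g$, where $\bm g$ is standard normal on $\R^{dm}$ and $V_i^\top V_i=I_m$. Then $P_i=V_iV_i^\top$ is an orthogonal projection of rank $m$. The chi-square variables $\bm g^\top P_i\bm g$ have the correlations
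\begin{equation}\label{eq:gram}
\gamma_{ij}=\frac1m\tr(P_iP_j).
\end{equation}
Conversely, any $d$ orthogonal projections of rank $m$ on a Euclidean space define a scheme. We take \eqref{eq:gram} as the formal definition of $\cG_{d,m}$. This set is compact, its members have entries in $[0,1]$, and $\cG_{d,1}\subset\cG_{d,m}$.

Let $\Delta_n$ be the supremum distance between the df of $(X_{n-k:n,i})_{i=1}^d$ and the df of $\bm R_n$. Let $\Delta_n^{(2)}$ be the largest such distance between corresponding bivariate margins. The df of $N(\bm 0,\Sigma)$ is denoted by $\Phi_\Sigma$.

\begin{lemma}\label{lem:limit}
Let $C$ satisfy \eqref{eq:doa}. For each $n$ choose an $m_n$-block scheme with matrix $\Gamma_n$, where $m_n=o(k)$ and $\Gamma_n\to\Gamma$. Then $\bm R_n$, standardized as in \eqref{eq:FW}, converges in distribution to $N(\bm 0,\Gamma)$, and
\begin{align*}
\Delta_n&\to\kappa(\Sigma,\Gamma):=\sup_{\bm x}\abs{\Phi_\Sigma(\bm x)-\Phi_\Gamma(\bm x)},\\
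\Delta_n^{(2)}&\to\kappa_2(\Sigma,\Gamma):=\frac1{2\pi}\max_{i,j}\abs{\arcsin\sigma_{ij}-\arcsin\gamma_{ij}}.
\end{align*}
\end{lemma}

\begin{proof}
Let $S_i$ be the sum of the last $2(k+1)$ squares in the denominator of $R_{n,i}$. The denominator is $2n(1+O_P(n^{-1/2}))$, and so
\[
\frac n{\sqrt k}\left(R_{n,i}-\frac{n-k}n\right)=-\frac{S_i-2(k+1)}{2\sqrt k}+o_P(1).
\]
At most two blocks enter $S_i$ only in part, and they contribute variance $O(m_n)=o(k)$. The number of complete blocks is asymptotic to $2k/m_n\to\infty$. Standardized chi-square variables have uniformly bounded fourth moments, so Lyapunov's theorem and the Cram\'er--Wold device give the limit $N(\bm 0,\Gamma)$. Here and in \eqref{eq:FW} the df converge uniformly, since the limits are continuous.

Finally, the derivative of the standard bivariate normal df with respect to the correlation $\lambda\in(-1,1)$ is the density. This is largest at the origin, where it equals $1/(2\pi\sqrt{1-\lambda^2})$. Integration gives the formula for $\kappa_2$.
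\end{proof}

By compactness, the smallest limit of $\Delta_n$ attainable with a fixed $m$ is $\inf_{\Gamma\in\cG_{d,m}}\kappa(\Sigma,\Gamma)$, even if the scheme depends on $n$. The same holds for $\Delta_n^{(2)}$ and $\kappa_2$. Note that $\kappa\ge\kappa_2\ge\max_{i,j}\abs{\sigma_{ij}-\gamma_{ij}}/(2\pi)$.

Our first example has $d=q^N$ components, indexed by $a\in[q]^N$, where $[q]=\set{1,\dots,q}$. Let $\Sigma^{q,N}$ be the matrix with entries
\[
\sigma_{ab}=\frac1N\#\set{l:a_l=b_l}.
\]
It has the form \eqref{eq:sets} with $A_a=\set{(l,a_l):l\in[N]}$ and mass $1/N$ at each point. It belongs to the max-linear model $(\max_{l}Y_{l,a_l})_a$ with iid unit Fr\'echet factors $Y_{l,j}$.

\begin{theorem}[The Sharp Constant]\label{thm:constant}
\leavevmode
\begin{enumerate}
\item[(i)] For any $\Sigma\in\cT_d$, iid normal rv $\bm\xi^{(j)}$ with correlations $1-(1-\sigma_{ij})/\sqrt2$ yield $\max_{i,j}\abs{\sigma_{ij}-\gamma_{ij}}\le3/2-\sqrt2$.
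\item[(ii)] For $q\ge2$ and $\delta>0$ there is a constant $K=K(q,\delta)$ such that, for $\Sigma=\Sigma^{q,N}$, all $N,m\ge1$ and all $\Gamma\in\cG_{q^N,m}$,
\[
\max_{a,b}\abs{\sigma_{ab}-\gamma_{ab}}\ge\frac32-\sqrt2-\delta-\frac1q-\frac{Km}N.
\]
\end{enumerate}
Consequently $\eps(d,m)\le3/2-\sqrt2$ always, and $\eps(d,m)\to3/2-\sqrt2$ if $m/\log d\to0$.
\end{theorem}

\begin{rem}\upshape
As $d\to\infty$, the minimax substitute for the square root of $\sigma_{ij}$ is thus an affine function of $\sigma_{ij}$. The competitors in (ii) may depend on the whole matrix $\Sigma$ in any way. The term $Km/N$ cannot be omitted, since the coordinate projections onto the sets $A_a$ represent $\Sigma^{q,N}$ exactly with $m=N$.
\end{rem}

In the metric used by Falk and Wisheckel, the failure can be complete.

\begin{theorem}[A Two-Factor Model]\label{thm:total}
Fix an irrational $w\in(0,1)$. Let $\Sigma_q\in\cT_{q^2}$ have the entries
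\[
\sigma_{(a,b),(a',b')}=w\,1_{\set{a=a'}}+(1-w)\,1_{\set{b=b'}},\qquad a,a',b,b'\in[q].
\]
Then, for every fixed $m$,
\[
\inf_{\Gamma\in\cG_{q^2,m}}\kappa(\Sigma_q,\Gamma)\to1\qquad\text{as }q\to\infty.
\]
\end{theorem}

Here each set in \eqref{eq:sets} consists of one of $q$ points of mass $w$ and one of $q$ points of mass $1-w$. The proof starts from four of the components.

\begin{lemma}\label{lem:path}
The submatrix $\Sigma_*$ of $\Sigma_3$ on the components $(1,1),(1,2),(2,2),(2,3)$ lies in no $\cG_{4,m}$. In particular, $\eps(d,m)>0$ for all $d\ge4$ and $m\ge1$.
\end{lemma}

\begin{proof}
Numbering the components in this order, we have $\sigma_{12}=\sigma_{34}=w$, $\sigma_{23}=1-w$ and $\sigma_{13}=\sigma_{14}=\sigma_{24}=0$. Suppose that projections $P_1,\dots,P_4$ represent $\Sigma_*$. Then $P_1P_3=P_1P_4=P_2P_4=0$. Thus $P_1+P_3$ is a projection with $\tr(P_2(P_1+P_3))=m$, which forces $P_2=P_2(P_1+P_3)$. In the same way $P_3=P_3(P_2+P_4)$. The first identity gives $P_2P_3P_4=P_2P_4=0$, and the second then gives $P_2P_3=P_2P_3P_2$. Hence $P_2P_3$ is idempotent and its trace $m(1-w)$ is an integer, a contradiction.
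\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:total}]
Let $2\eta>0$ be the entrywise distance from $\Sigma_*$ to $\cG_{4,m}$, fix $L\ge3$, and take $\Gamma\in\cG_{q^2,m}$. Color each pair $(\set{a<a'},\set{b<b'})$ by the three numbers
\[
\gamma_{(a,b),(a,b')},\qquad\gamma_{(a,b),(a',b)},\qquad\gamma_{(a,b),(a',b')},
\]
rounded down to multiples of $\eta$. We refer to these as row, column and diagonal pairs. By the product Ramsey theorem (\citet[Section 5.1]{GRS}), for $q\ge q_0(L,\eta)$ there are two subsets of $[q]$, each of size $L+1$, such that the color is constant when $a,a'$ belong to the first and $b,b'$ to the second. Delete the largest element of each subset. In the remaining $L\times L$ grid, the values of $\gamma$ on two pairs of the same type differ by less than $\eta$.

The grid contains a copy of $\Sigma_*$, all of whose pairs are of these three types. One of the pairs has error at least $2\eta$. Hence a row, a column or the diagonal of the grid provides $L$ components whose off-diagonal $\sigma$ have a common value $s\in\set{w,1-w,0}$, while their off-diagonal $\gamma$ are all at least $s+\eta$ or all at most $s-\eta$. In the case that occurs, $s'=s\pm\eta$ lies in $[0,1]$.

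The maximum of $L$ standard normal variables with common correlation $\lambda\in[0,1]$, divided by $\sqrt{2\log L}$, tends to $\sqrt{1-\lambda}$ in probability. By the inequality of \citet{Slepian}, a standardized normal df is nondecreasing in the correlations. Choose $c$ strictly between $\sqrt{1-s}$ and $\sqrt{1-s'}$, put $x_i=c\sqrt{2\log L}$ on the $L$ components, and let the other $x_i$ tend to infinity. As $L\to\infty$, one of $\Phi_{\Sigma_q}(\bm x)$ and $\Phi_\Gamma(\bm x)$ tends to one and the other to zero. This is uniform in $\Gamma$, as there are at most six possible pairs $(s,s')$.
\end{proof}

For Theorem~\ref{thm:constant} we need some notation. Put
\[
\rho:=\sqrt2-1,\qquad t:=2-\sqrt2=1-\rho=\rho(1+\rho).
\]
For matrices, $\norm\cdot$ is the Frobenius norm and $\succeq$ is the positive semidefinite order. Let $G$ be a function on $[q]^N$, with the uniform distribution, whose values are real symmetric matrices. Its Hoeffding decomposition is the orthogonal sum $G=\sum_{S\subset[N]}G_S$, where $G_S$ depends only on the coordinates in $S$ and has mean zero in each of them. Define
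\[
T_\theta G:=\sum_S\theta^{\abs S}G_S,\qquad I_l(G):=\sum_{S\ni l}\rho^{\abs S}E\norm{G_S}^2.
\]
Since $j\rho^j\le1$, we have $\sum_lI_l(G)\le E\norm G^2$. For $0\le\theta\le1$, $T_\theta G(a)$ is the mean of $G(b)$, where independently each $b_l$ equals $a_l$ with probability $\theta$ and is drawn afresh otherwise. Thus $T_\theta$ preserves positive semidefiniteness.

The next lemma shows that $T_{-\rho}$ nearly does so too, if no coordinate has much influence. Its proof follows the replacement method of \citet{MOO}; other matrix versions are due to \citet{Heilman} and \citet{Dong}. We need a bound that is independent of the size of the matrices.

\begin{lemma}[Reflection]\label{lem:reflection}
For $q\ge2$ and $\delta>0$ there is $\iota=\iota(q,\delta)>0$ with the following property. If $G\succeq0$, $\tr G\le m$ and $\norm G^2\le m$ everywhere on $[q]^N$, and $\max_lI_l(G)\le\iota$, then
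\[
E\tr(G\,T_{-\rho}G)\ge-2\delta m.
\]
\end{lemma}

\begin{proof}
Let $\zeta$ have a smooth density supported in $[0,\delta]$, and put $\psi(x):=E(x+\zeta)_-^2$, where $y_-=\max(-y,0)$. Then $\psi=0$ on $[0,\infty)$, $\psi(x)\ge(x+\delta)_-^2$ and $0\le\psi''\le2$. Moreover $\psi'''$ is smooth with compact support. Put $\Psi(M):=\tr\psi(M)$ for symmetric $M$.

We first bound the derivatives of $s\mapsto\Psi(M+sH)$ for symmetric $H$. In an eigenbasis of $M+sH$, with eigenvalues $\lambda_i$, the second derivative is
\[
\sum_{i,j}\frac{\psi'(\lambda_i)-\psi'(\lambda_j)}{\lambda_i-\lambda_j}H_{ij}^2\in\big[0,2\norm H^2\big],
\]
the quotient being $\psi''(\lambda_i)$ if $\lambda_i=\lambda_j$. Next write $\psi'''(x)=\int e^{\mathrm iux}g(u)\,du$ with a Schwartz function $g$, so that
\[
\psi(x)=\int\frac{e^{\mathrm iux}-1-\mathrm iux+u^2x^2/2}{(\mathrm iu)^3}\,g(u)\,du.
\]
By Duhamel's formula, the third derivative of $\tr e^{\mathrm iu(M+sH)}$ is $(\mathrm iu)^3$ times an average of terms $\tr(W_1HW_2HW_3H)$ with unitary $W_j$. Each term has modulus at most $\norm H^3$. So the third derivative of $\Psi(M+sH)$ is bounded by $\norm H^3\int\abs g$. The second order Taylor polynomial of $\Psi$ at $M$ therefore differs from $\Psi(M+H)$ by at most
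\begin{equation}\label{eq:taylor}
K_\delta\min\big(\norm H^2,\norm H^3\big)\le K_\delta\norm H^p,\qquad2\le p\le3,
\end{equation}
where $K_\delta$ depends only on $\delta$.

The general hypercontractivity theorem (\citet[Chapter 10]{OD}) states that $\norm{T_\theta f}_{L^p}\le\norm f_{L^2}$ for real $f$ on $[q]^N$, if $p>2$ and $0\le\theta\le(p-1)^{-1/2}q^{1/p-1/2}$. Fix $p=p(q)\in(2,3]$ for which $\theta=\sqrt\rho$ is admissible. Minkowski's inequality in $L^{p/2}$, applied to the squared entries, extends the bound to matrix-valued functions with the Frobenius norm.

Now change signs one coordinate at a time. Put
\[
G^{(l)}:=\sum_S(-1)^{\abs{S\cap[l]}}\rho^{\abs S}G_S,\qquad0\le l\le N.
\]
Then $G^{(l-1)}=M+H$ and $G^{(l)}=M-H$, where $H$ collects the terms with $l\in S$. The function $M$ does not depend on $a_l$, and $H$ has mean zero in $a_l$. Further, $H=T_{\sqrt\rho}\tilde H$ with $E\Vert\tilde H\Vert^2=I_l(G)$. In the Taylor expansions of $\Psi(M\pm H)$ the linear terms have mean zero and the quadratic terms agree. By \eqref{eq:taylor},
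\[
\abs{E\Psi\big(G^{(l)}\big)-E\Psi\big(G^{(l-1)}\big)}\le2K_\delta E\norm H^p\le2K_\delta I_l(G)^{p/2}.
\]
Since $G^{(0)}=T_\rho G\succeq0$, we have $\Psi(G^{(0)})=0$. Summation gives
\[
E\Psi(T_{-\rho}G)\le2K_\delta\,\iota^{p/2-1}m\le\delta^2m
\]
for a suitable $\iota$. Finally, $T_{-\rho}G\succeq-\delta I-(T_{-\rho}G+\delta I)_-$, and the squared norm of the last matrix is at most $\Psi(T_{-\rho}G)$. The Cauchy--Schwarz inequality yields $E\tr(G\,T_{-\rho}G)\ge-\delta m-\sqrt m\sqrt{\delta^2m}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:constant}]
(i) The proposed matrix is a convex combination of $\Sigma$ and the matrix of ones, so it is a correlation matrix. For $m=1$, the entries of $\Gamma$ are the squared correlations. The assertion follows from
\[
\left(1-\frac{1-s}{\sqrt2}\right)^2-s=\frac{(s-t)^2}2-\frac{t^2}4,
\]
because $\abs{s-t}\le t$ for $s\in[0,1]$ and $t^2/4=3/2-\sqrt2$.

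(ii) Let $P:a\mapsto P_a$ represent $\Gamma$, and put $\eps:=\max_{a,b}\abs{\sigma_{ab}-\gamma_{ab}}$. With $\iota$ from Lemma~\ref{lem:reflection}, the set $J:=\set{l:I_l(P)>\iota}$ has at most $m/\iota$ elements. Let $G$ be the mean of $P$ over the coordinates in $J$. Averaging deletes the Hoeffding terms that meet $J$, so $G$ satisfies the assumptions of the lemma. Put
\[
f(\theta):=\frac1mE\tr(G\,T_\theta G)=\sum_{j\ge0}c_j\theta^j,\qquad c_j:=\frac1m\sum_{\abs S=j}E\norm{G_S}^2\ge0.
\]
Then $f(1)\le1$ and $f(-\rho)\ge-2\delta$.

We have $t^j\le\rho(1-(-\rho)^j)$ for all $j\ge1$. For $j=1$ this is an equality, and for $j\ge2$ the right-hand side is at least $\rho(1-\rho^2)=t^2$. Hence
\begin{equation}\label{eq:key}
f(t)-f(0)\le\rho\,\big(f(1)-f(-\rho)\big)\le\rho+\delta.
\end{equation}

On the other hand, let $\theta\in[0,1]$ and let $a$ be uniform on $[q]^N$. Obtain $b$ by keeping each coordinate outside $J$ with probability $\theta$ and drawing all other coordinates afresh. Then
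\[
E\gamma_{ab}=f(\theta),\qquad E\sigma_{ab}=\frac1q+\theta\left(1-\frac1q\right)\left(1-\frac{\abs J}N\right).
\]
Thus $f(t)-f(0)\ge t-1/q-m/(\iota N)-2\eps$. Since $t-\rho=3-2\sqrt2$, comparison with \eqref{eq:key} proves (ii) with $K=1/\iota$.

For the last assertion take $N=\lfloor\log d/\log q\rfloor$, let $m/\log d\to0$, and then let $q\to\infty$ and $\delta\to0$.
\end{proof}

The bound $\rho$ in \eqref{eq:key} equals $t/(2-t)$. The same expression is the optimal agreement probability in the correlated sampling problem of \citet{BGHKRS}, whose proof is of a different kind.

\section{Main Results: Long Blocks}\label{sec:long}

Once $m$ exceeds $\log d$, sampling the sets in \eqref{eq:sets} gives a small error. Sampling produces commuting projections. The next theorem shows that noncommuting ones do not improve its order.

\begin{theorem}[The Sharp Rate]\label{thm:rate}
\leavevmode
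\begin{enumerate}
\item[(i)] For $d\ge2$, $m\ge1$ and $\Sigma\in\cT_d$ there is $\Gamma\in\cG_{d,m}$ with
\[
\max_{i,j}\abs{\sigma_{ij}-\gamma_{ij}}\le2\pi\kappa_2(\Sigma,\Gamma)\le9\sqrt{\frac{\log d}m}.
\]
\item[(ii)] For every $\alpha\in(0,1)$ there is $c_\alpha>0$ such that
\[
\eps(d,m)\ge c_\alpha\min\left(1,\sqrt{\frac{\log d}m}\right),\qquad d\ge4,\quad1\le m\le d^\alpha.
\]
\end{enumerate}
\end{theorem}

\begin{cor}\label{cor:threshold}
In the range of {\upshape(ii)}, the worst-case bivariate Kolmogorov distance
\[
\sup_{\Sigma\in\cT_d}\ \min_{\Gamma\in\cG_{d,m}}\kappa_2(\Sigma,\Gamma)
\]
has exact order $\min(1,\sqrt{\log d/m})$. Along any sequence of pairs $(d,m)$ with $d\ge4$, this distance tends to zero if and only if $m/\log d\to\infty$. The same equivalence holds for $\eps(d,m)$.
\end{cor}

\begin{proof}
Only the necessity of $m/\log d\to\infty$ needs a comment. Along a subsequence on which $m/\log d$ is bounded, only finitely many different pairs violate $m\le\sqrt d$. Lemma~\ref{lem:path} applies to these pairs, and (ii) to all others.
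\end{proof}

We also obtain a version of the Falk--Wisheckel representation with no condition on $\Sigma$.

\begin{cor}\label{cor:repair}
Fix $d\ge4$ and let $m_n=o(k)$. Then $m_n\to\infty$ is necessary and sufficient for every $d$-variate copula with \eqref{eq:doa} to admit $m_n$-block schemes with $\Delta_n\to0$.
\end{cor}

\begin{proof}
If $m_n\to\infty$, part (i) provides $\Gamma_n\to\Sigma$, and Lemma~\ref{lem:limit} applies. Otherwise $m_n$ has a constant subsequence, along which $\Delta_n$ stays away from zero for the matrix $\Sigma_*$ of Lemma~\ref{lem:path}.
\end{proof}

The lower bound rests on two lemmas. The first shows that a small value of $\eps(d,m)$ lets $m\times m$ matrices imitate products of $\pm1$-valued functions. In the rest of this section
\[
\tau(M):=\frac1m\tr M,\qquad\abs M:=\tau(M^\top M)^{1/2},
\]
whatever the size of $M$. With $\eps=\eps(d,m)$, we write $M\approx M'$ if $\abs{M-M'}=O(\sqrt\eps)$. This relation is preserved under multiplication by matrices of operator norm at most one. For orthogonal projections, $\abs{PQ}^2=\tau(PQ)$.

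\begin{lemma}[Compression]\label{lem:compression}
Let $(f_\nu,g_\nu)$, $1\le\nu\le L$, be pairs of $\pm1$-valued functions on a finite probability space $(\Omega,\mu)$, and let $d\ge48L+1$. To each function $f$ among the $f_\nu$, $g_\nu$, $f_\nu g_\nu$ one can assign a symmetric orthogonal $m\times m$ matrix $U_f$ such that
\[
\tau(U_f)=Ef+O(\eps),\qquad U_{f_\nu}U_{g_\nu}\approx U_{f_\nu g_\nu}.
\]
The implied constants are absolute.
\end{lemma}

\begin{proof}
Let $\cA$ be the union of the $L$ algebras generated by the pairs. It contains at most $16L$ events. For each $A\in\cA$ add to $\Omega$ two new points $u_A,v_A$ with masses $1-\mu(A)$ and $\mu(A)$. Writing $A^c=\Omega\setminus A$, consider the sets
\[
\Omega,\qquad A\cup\set{u_A},\qquad A^c\cup\set{v_A},\qquad\set{u_A,v_A},\qquad A\in\cA.
\]
All have measure one, and there are at most $d$ of them. Hence there are corresponding projections $P_0,P_A,P_A',P_A''$ of rank $m$ that reproduce the measures of all pairwise intersections within $\eps$. In particular, $\abs{PQ}\le\sqrt\eps$ if $P$ and $Q$ belong to disjoint sets.

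The indicators of the first and fourth set have the same sum as those of the second and third. Expanding the square gives
\[
\abs{P_0+P_A''-P_A-P_A'}^2\le16\eps.
\]
For distinct disjoint $A,B\in\cA$ it follows that
\[
P_AP_0P_B\approx P_AP_B+(P_AP_A')P_B-P_A(P_A''P_B)\approx0.
\]
Regard $M_A:=P_0P_AP_0$ as an operator on the $m$-dimensional range of $P_0$. Then $0\preceq M_A\preceq I$, and for $A,B$ as above
\begin{equation}\label{eq:MA}
\tau(M_A)=\mu(A)+O(\eps),\qquad\tau(M_AM_B)=\abs{P_AP_0P_B}^2=O(\eps).
\end{equation}
Expanding $\abs{I-M_A-M_{A^c}}^2\ge0$, we obtain
\[
\tau(M_A-M_A^2)+\tau(M_{A^c}-M_{A^c}^2)\le1-\tau(M_A+M_{A^c})+2\tau(M_AM_{A^c})=O(\eps).
\]
Let $Q_A$ be the spectral projection of $M_A$ for the interval $(1/2,1]$. On $[0,1]$ we have $\abs{1_{\set{x>1/2}}-x}\le2x(1-x)$ and $1_{\set{x>1/2}}\le2x$. So $\tau(Q_A)=\tau(M_A)+O(\eps)$ and $Q_A\preceq2M_A$. With \eqref{eq:MA} this yields $\tau(Q_A)=\mu(A)+O(\eps)$, and $Q_AQ_B\approx0$ for distinct disjoint $A,B$.

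If at most four distinct events $B_j\in\cA$ partition $\Omega$, then
\begin{equation}\label{eq:partition}
\Big|I-\sum_jQ_{B_j}\Big|^2=1-\sum_j\tau(Q_{B_j})+\sum_{i\ne j}\tau(Q_{B_i}Q_{B_j})=O(\eps).
\end{equation}
Put $U_f:=2Q_{\set{f=1}}-I$. Its trace is as asserted, and $U_f\approx I-2Q_{\set{f=-1}}$ by \eqref{eq:partition}. The two expressions show that $U_fQ_B\approx f(B)Q_B$ whenever $f$ has the constant value $f(B)$ on a nonempty $B\in\cA$. Hence $U_{f_\nu}U_{g_\nu}Q_B\approx U_{f_\nu g_\nu}Q_B$ for each atom $B$ of the algebra generated by $f_\nu,g_\nu$. Sum over these atoms and apply \eqref{eq:partition}.
\end{proof}

We will use the lemma on $\Omega=\F_2^r$ with the uniform distribution. For $x\in\F_2^r$ let $\chi_x(\omega)=(-1)^{x\cdot\omega}$ and $\hat h(x)=E(h\chi_x)$. For $\Omega_0\subset\Omega$, let $V(\Omega_0)$ be the linear span of the functions $x\mapsto\chi_x(\omega)$, $\omega\in\Omega_0$. The second lemma provides a few functions whose Fourier coefficients cannot all be imitated on $4m$ points. It combines a volume bound with counting, in the spirit of \citet{LN}.

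\begin{lemma}\label{lem:counting}
Let $0<\beta<1$ and $K=1000/(1-\beta)$. Let $r,s,m$ be positive integers with $r\ge K$ and $Km/r\le s\le2^{\beta r}$. Then there are $h_1,\dots,h_r:\F_2^r\to\set{-1,1}$ such that, whenever $\abs{\Omega_0}\le4m$, some $\hat h_j$ has supremum distance greater than $1/(20\sqrt s)$ from $V(\Omega_0)$.
\end{lemma}

\begin{proof}
A sum of $s$ independent random signs has second moment $s$ and fourth moment at most $3s^2$. By H\"older's inequality, its first absolute moment is at least $\sqrt{s/3}$. For each $S\subset\F_2^r$ of size $s$ we can therefore choose signs with $E\abs{\sum_{x\in S}\pm\chi_x}\ge\sqrt{s/3}$. The sign $h_S$ of this sum, taken as $1$ at its zeros, satisfies
\begin{equation}\label{eq:large}
\sum_{x\in S}|\hat h_S(x)|\ge\sqrt{s/3},\qquad\sum_x\hat h_S(x)^2=1.
\end{equation}
On functions of $x$ we use the norm
\[
\norm v_*:=\frac1{\sqrt s}\max_{\abs S=s}\sum_{x\in S}\abs{v(x)}\le\min\big(\norm v_{\ell^2},\sqrt s\norm v_\infty\big).
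\]

Fix $\Omega_0$. Call $S$ \emph{close} if there is $v_S\in V(\Omega_0)$ with $\Vert\hat h_S-v_S\Vert_\infty\le1/(20\sqrt s)$. In that case $\norm{v_S}_*\le21/20$. Take a maximal family $\mathcal N$ of close sets whose $v_S$ are more than $1/10$ apart in $\norm\cdot_*$. Comparing volumes in $V(\Omega_0)$ gives $\abs{\mathcal N}\le22^{4m}$.

For every close $S$ there is $S'\in\mathcal N$ with $\Vert\hat h_S-\hat h_{S'}\Vert_*\le1/5$. By \eqref{eq:large}, $\sum_{x\in S}|\hat h_{S'}(x)|\ge\sqrt s/3$. The set
\[
B_{S'}:=\big\{x:|\hat h_{S'}(x)|>1/(6\sqrt s)\big\}
\]
has at most $36s$ elements, and $S\cap B_{S'}$ contributes at least $\sqrt s/6$ to the last sum. By the Cauchy--Schwarz inequality, $\abs{S\cap B_{S'}}\ge s/36$. A uniformly chosen $S$ is thus close with probability at most
\[
22^{4m}\,2^s\big(36\cdot2^{-(1-\beta)r}\big)^{s/36}\le2^{18m}\,2^{-(1-\beta)rs/40}\le2^{-7m}.
\]
The first inequality uses $r\ge K$, and the second uses $rs\ge Km$.

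Choose $S_1,\dots,S_r$ independently and uniformly. It suffices to consider nonempty $\Omega_0$, of which there are at most $2^{4mr}$. The probability that all $S_j$ are close for some $\Omega_0$ is at most $2^{4mr}2^{-7mr}<1$. So $h_j=h_{S_j}$ has the required property for some choice.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate} {\upshape(i)}]
We use a Poisson version of the sketch of \citet{Broder}, which retains the first $m$ points of each set. Put $u=\sqrt{5\log d/m}$. If $u\ge1$, any $\Gamma$ will do, so let $u<1$.

Take sets $A_i$ as in \eqref{eq:sets}, and let points arrive over time according to a Poisson process with intensity $\mu$ per unit time. Chernoff's bound and the inequality $x\log(x/\lambda)-x+\lambda\ge(\sqrt x-\sqrt\lambda)^2$ give
\[
\Pr\big(|\sqrt Y-\sqrt{EY}|\ge u\sqrt m\big)\le2e^{-mu^2}=2d^{-5}
\]
for every Poisson variable $Y$. Apply this to the numbers of points in the $d^2$ sets $A_i$ and $A_i\setminus A_j$, $i\ne j$, at the two times $m(1\pm u)^2$. Since $4d^{-3}<1$, there is a realization with distinct arrival times in which none of these deviations occurs.

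Let $S_i$ consist of the first $m$ points in $A_i$, and let $\theta_i$ be the arrival time of the last of them. Then $m(1-u)^2<\theta_i\le m(1+u)^2$. The coordinate projections onto the $S_i$ give $\gamma_{ij}=\abs{S_i\cap S_j}/m$. If $\theta_i\le\theta_j$, then $m(1-\gamma_{ij})$ is the number of points in $A_i\setminus A_j$ at time $\theta_i$. As $\mu(A_i\setminus A_j)=1-\sigma_{ij}$, we get
\[
\abs{\sqrt{1-\gamma_{ij}}-\sqrt{1-\sigma_{ij}}}\le2u.
\]
The function $z\mapsto\arcsin(1-z^2)$ is $2$-Lipschitz on $[0,1]$, and $4\sqrt5<9$.
\end{proof}

The remaining step is a matrix form of the Fourier analysis of linearity testing by \citet{BCHKS}. A general stability theorem for approximate representations was proved by \citet{GH}, and \citet{RV} used it to bound dimension reduction in the nuclear norm. We argue directly, because we need traces to accuracy $\eps$ although the matrices are controlled only to accuracy $\sqrt\eps$.

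\begin{proof}[Proof of Theorem \ref{thm:rate} {\upshape(ii)}]
Implied constants may now depend on $\alpha$. By Lemma~\ref{lem:path} we may disregard finitely many pairs $(d,m)$, and so assume that $d$ is large.

Fix $\beta\in(\alpha,1)$ and a positive integer $\ell$ with $\alpha(1+2/\ell)<\beta$. Let $r$ be the largest multiple of $\ell$ with $2^{(1+2/\ell)r}\le d$, so that $r\asymp\log d$. With $K$ from Lemma~\ref{lem:counting}, put $s=\lceil Km/r\rceil$. For large $d$ we have $r\ge K$ and $s\le m\le d^\alpha\le2^{\beta r}$. Let $h_1,\dots,h_r$ be the functions given by that lemma.

Split the $r$ coordinates into $\ell$ groups of equal size, and let $Y\subset\F_2^r$ consist of the vectors supported in a single group. Apply Lemma~\ref{lem:compression} to the pairs
\[
(\chi_y,\chi_x)\quad\text{and}\quad(h_j,\chi_x),\qquad y\in Y,\quad1\le j\le r,\quad x\in\F_2^r.
\]
Their number $L$ is at most $(\ell2^{r/\ell}+r)2^r$, so $48L+1\le d$ for large $d$. Write $U_x$ for $U_{\chi_x}$. Every $y\in\F_2^r$ is a sum $y_1+\dots+y_\ell$ of elements of $Y$. Multiplying from right to left, we find $U_{y_1}\cdots U_{y_\ell}\approx U_y$ and $U_{y_1}\cdots U_{y_\ell}U_{x+y}\approx U_x$. Therefore
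\begin{equation}\label{eq:rep}
U_yU_{x+y}\approx U_x\qquad\text{for all }x,y\in\F_2^r.
\end{equation}

Let $E_x$ denote the average over $x$, and define the symmetric matrices $\hat U_\omega:=E_x\chi_x(\omega)U_x$. Fourier inversion gives
\begin{equation}\label{eq:convolution}
E_y\,U_yU_{x+y}=\sum_\omega\chi_x(\omega)\hat U_\omega^2.
\end{equation}
For $x=0$ this reads $\sum_\omega\hat U_\omega^2=I$. So each $\hat U_\omega$ has operator norm at most one, and the set $\Omega_0$ of those $\omega$ for which this norm exceeds $1/2$ has at most $4m$ elements. By \eqref{eq:convolution} and \eqref{eq:rep},
\[
\sum_\omega\tau(\hat U_\omega^3)=E_{x,y}\tau(U_xU_yU_{x+y})=1-\tfrac12E_{x,y}\abs{U_x-U_yU_{x+y}}^2=1-O(\eps).
\]
Consequently
\begin{equation}\label{eq:tail}
\sum_{\omega\notin\Omega_0}\tau(\hat U_\omega^2)\le2\sum_\omega\tau\big(\hat U_\omega^2(I-\hat U_\omega)\big)=O(\eps).
\end{equation}

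Next let $U$ be symmetric and orthogonal, and let $W$ be orthogonal. The matrix $D=(U-W)^\top(U-W)=2I-UW-W^\top U$ is positive semidefinite, and $\tau(UD)=2\tau(U)-2\tau(W)$. Hence
\begin{equation}\label{eq:second}
\abs{\tau(U)-\tau(W)}\le\tfrac12\tau(D)=\tfrac12\abs{U-W}^2.
\end{equation}
For $h=h_j$ we have $U_{h\chi_x}\approx U_hU_x\approx U_hU_yU_{x+y}$. Using Lemma~\ref{lem:compression}, then \eqref{eq:second}, and finally \eqref{eq:convolution} and \eqref{eq:tail}, we obtain
\begin{align*}
\hat h(x)&=\tau(U_{h\chi_x})+O(\eps)\\
&=E_y\tau(U_hU_yU_{x+y})+O(\eps)\\
&=\sum_{\omega\in\Omega_0}\chi_x(\omega)\,\tau(U_h\hat U_\omega^2)+O(\eps),
\end{align*}
uniformly in $x$ and $j$. Thus every $\hat h_j$ is within $O(\eps)$ of $V(\Omega_0)$ in the supremum norm. By the choice of the $h_j$, this forces $\eps\ge c/\sqrt s$ with $c=c(\alpha)>0$. Since $s\le1+Km/r$ and $r\asymp\log d$, the assertion follows.
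\end{proof}

\section{Main Results: General Margins}\label{sec:general}

Suppose finally that the sample comes from a df with copula $C$ and continuous margins $F_1,\dots,F_d$. The counterpart of \eqref{eq:ratio} is the rv $(F_i^{-1}(R_{n,i}))_{i=1}^d$, where $F_i^{-1}$ is the quantile function. It again has exact univariate margins.

\begin{prop}
For every $n$ and every block scheme, the distances $\Delta_n$ and $\Delta_n^{(2)}$ between $(X_{n-k:n,i})_{i=1}^d$ and $(F_i^{-1}(R_{n,i}))_{i=1}^d$ are the same as for a sample from $C$. Under \eqref{eq:doa}, the preceding statements on Kolmogorov distances therefore hold for arbitrary continuous margins, without von Mises conditions.
\end{prop}

\begin{proof}
The os are distributed as the quantile transforms of the os of a sample from $C$. Since $F_i^{-1}(u)\le x$ is equivalent to $u\le F_i(x)$, both df at $\bm x$ are the corresponding df of the copula case at $(F_1(x_1),\dots,F_d(x_d))$. By continuity of the $F_i$, these points cover $(0,1)^d$. The df of the copula case are continuous, so the suprema agree.
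\end{proof}

\end{document}
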